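# AUGMENTING PATHS FOR SUBMODULAR FUNCTION MINIMIZATION

Claude

*Autonomous unpublished manuscript*

The augmenting path method of Bixby, Cunningham, and Topkis, which moves only between adjacent extreme points of a polymatroid, is shown to be strongly polynomial under a suitable rule. The rule may divide the coefficient of an extreme point among several copies of that point. In contrast, on a set of five elements Cunningham's greedy rule can need a number of augmentations proportional to the largest function value, and the lexicographic shortest path rule can fail to terminate.

## 1. Introduction

Let $E$ be a set of $n$ elements. A real function $g$ on the subsets of $E$ is *submodular* if

$$g(A\cup B)+g(A\cap B)\le g(A)+g(B)$$

for all $A,B\subseteq E$. We consider the problem of minimizing $g$ when its values are supplied by an oracle.

Grötschel, Lovász, and Schrijver [10] solved this problem with the ellipsoid method. Bixby, Cunningham, and Topkis [2] proposed a combinatorial method modelled on maximum flow. It keeps a point $y$ of a polymatroid as a convex combination of extreme points. An *augmentation* follows a path in an auxiliary digraph, shifts weight from some of these points to adjacent ones, and raises one component of $y$.

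Cunningham [4] proved that a greedy choice of paths needs $O(Mn^3\log Mn)$ augmentations when $g$ is integer-valued and $|g|\le M$. In [4, Section 4.1] he considered two ways of making the method polynomial. One was to find augmentations that always close a sizeable fraction of the remaining gap, and he gave a reason to doubt that this could be done. The other was to combine many augmentations into "grand augmentations", as he had done for matroids [3], and to bound their number without reference to their size.

The polynomial combinatorial algorithms found later keep the convex combination but use other steps. Iwata, Fleischer, and Fujishige [11] augment in an additional network that relaxes the constraints. Schrijver [14], Fleischer and Iwata [9], and Orlin [13] jump to extreme points that need not be adjacent to the current ones. Dadush, Végh, and Zambelli [5] obtain strongly polynomial algorithms by calling a pseudo-polynomial one on a sequence of modified functions. To our knowledge, it has remained undecided whether the original augmentations suffice, and whether the dependence on $M$ in [4] is real.

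We settle both questions. Section 3 shows that $O(n^6)$ of the original augmentations suffice for every real-valued $g$, provided that an extreme point may occur more than once in the convex combination. They form $O(n^4)$ grand augmentations, which can be carried out with $O(n^5)$ oracle calls and $O(n^6)$ other operations. Section 4 shows that Cunningham's algorithm can need $\Omega(M)$ augmentations when $n=5$, so that his bound is tight in $M$ up to the logarithm. Choosing the largest possible augmentation does not help. Choosing the lexicographically first shortest path can give an infinite run with a wrong limit, even for integer data. Thus both path rules of Edmonds and Karp [7] fail here.

Our running time equals that of Orlin's algorithm, and is not a new bound for the minimization problem itself. Faster methods of other kinds are known; see [8], [12], and, for small $M$, [1]. We also borrow from the combinatorial algorithms. The labels follow [9], and a triangular system within a single ordering appears in [14]. The assignment of an ordering to each element, the style of the counting argument, and the postponement of linear algebra are adapted from [13]. The new ingredients are a move for which the system is triangular across all the orderings at once (Lemma 3.4), and a schedule that realizes its solution by augmentations between adjacent extreme points (Lemma 3.5).

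## 2. Preliminaries

We use the setting of [4]. Write $x(A)$ for $\sum(x_j:j\in A)$, and let $\{a\}$ also denote the unit vector of $a\in E$. A *polymatroid function* is a nondecreasing submodular function $f$ with $f(\emptyset)=0$. Given $g$, put

$$x_j=g(E\setminus\{j\})-g(E),\qquad f(A)=g(A)-g(\emptyset)+x(A).\tag{2.1}$$

Then $f$ is a polymatroid function. An element with $x_j<0$ belongs to no minimizer of $g$ and can be deleted [4, Section 2]. So our task is to minimize $f(A)+x(E\setminus A)$, where $f$ is a polymatroid function and $x\ge0$.

Let $P(f)=\{y\ge0:y(A)\le f(A)\text{ for all }A\subseteq E\}$. If $y\in P(f)$ and $y\le x$, then

$$y(E)\le f(A)+x(E\setminus A)\quad\text{for all }A\subseteq E.\tag{2.2}$$

It is therefore enough to find $y$ and $A$ for which equality holds. Such a pair exists by a theorem of Edmonds [6].

Let $r,s$ be two new elements, and regard the vector $\{s\}$ as zero. An *ordering* is a linear order $L$ on $E\cup\{s\}$. It defines a vector $v(L)$. If $a$ follows $s$, then $v(L)_a=0$. Otherwise $v(L)_a=f(S\cup\{a\})-f(S)$, where $S$ is the set of predecessors of $a$. The vectors $v(L)$ are exactly the extreme points of $P(f)$ [6].

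For an extreme point $v$, call $A$ *tight* if $v(A)=f(A)$. Tight sets are closed under union and intersection, and the largest is denoted by $\operatorname{cl}(v)$. For $a,b\in\operatorname{cl}(v)$, write $b\preceq a$ if every tight set containing $a$ contains $b$. This is the poset of $v$ [2].

We say that $v$ *offers* the edge $(a,b)$ if either $a$ covers $b$ in this poset, or $b=s$ and $a\notin\operatorname{cl}(v)$. In either case $v+\varepsilon(\{a\}-\{b\})$ is an adjacent extreme point for some $\varepsilon>0$ [2]. The number $\varepsilon$ is unique, since a line contains at most two extreme points. We call it the *length* of the edge at $v$.

**Lemma 2.1.** *Suppose that $b$ immediately precedes $a\in E$ in $L$, and let $L'$ be obtained by interchanging them. Then $v(L')=v(L)+\varepsilon(\{a\}-\{b\})$ with $\varepsilon\ge0$. If $\varepsilon>0$, then $v(L)$ offers $(a,b)$ with length $\varepsilon$.*

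**Proof.** If both elements follow $s$, then $\varepsilon=0$. Otherwise let $S$ be the set of predecessors of $b$; it is tight.

If $b=s$, then $\varepsilon=f(S\cup\{a\})-f(S)\ge0$. Should $a$ lie in a tight set $T$, we would have $f(S\cup\{a\})\le f(S\cup T)=v(L)(S\cup T)=f(S)$, and hence $\varepsilon=0$.

If both elements precede $s$, then

$$\varepsilon=f(S\cup\{a\})+f(S\cup\{b\})-f(S)-f(S\cup\{a,b\})\ge0.$$

Suppose that $\varepsilon>0$. Then $S\cup\{a,b\}$ is tight and $S\cup\{a\}$ is not. A tight set $T$ containing $a$ but not $b$ would make $(S\cup T)\cap(S\cup\{a,b\})=S\cup\{a\}$ tight. Hence $b\prec a$. An element strictly between them in the poset would lie in $S\cup\{a,b\}$, and so in $S$. This would force $b\in S$, which is false. ∎

The method of [2] maintains $y=\sum(\lambda_iv^i:i\in I)\le x$, where the $v^i$ are extreme points and the $\lambda_i$ are positive with sum one. It starts from the single extreme point $0$. The digraph $G$ has an edge $(r,a)$ whenever $y_a<x_a$, together with all edges offered by the $v^i$.

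An *augmentation* uses a simple dipath $r,a_1,\ldots,a_m,a_{m+1}=s$ in $G$. For each $j$, one chooses an index $i(j)$ such that $v^{i(j)}$ offers $(a_j,a_{j+1})$, say with length $\varepsilon_j$. One then transfers weight $\delta/\varepsilon_j$ from $v^{i(j)}$ to the corresponding adjacent point. The effect is to add $\delta\{a_1\}$ to $y$. As in [4], the *amount* is

$$\delta=\min\Bigl(x_{a_1}-y_{a_1},\ \min\bigl(\lambda_{i(j)}\varepsilon_j/k(j):1\le j\le m\bigr)\Bigr),\tag{2.3}$$

where $k(j)$ is the number of $j'$ with $i(j')=i(j)$.

Three bookkeeping operations neither change $y$ nor introduce a new extreme point. *Merging* collects equal points under one index. *Splitting* is its inverse. A *reduction* uses Gaussian elimination to express $y$ as a convex combination of at most $n+1$ of the current points. It takes $O(n^3)$ operations when $|I|=O(n)$.

## 3. A strongly polynomial algorithm

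Our main result is the following.

**Theorem 3.1.** *Let $f$ be a real-valued polymatroid function and let $x\ge0$. There is an algorithm which starts from $y=0$, changes the convex combination only by augmentations, splittings, mergings, and reductions, and finds $y$ and $A$ satisfying (2.2) with equality. Moreover:*

(a) *It performs $O(n^6)$ augmentations, and $|I|\le6n$ throughout.*

(b) *The augmentations form $O(n^4)$ consecutive groups. If each group is executed at once, the algorithm needs $O(n^5)$ oracle calls and $O(n^6)$ other operations.*

(c) *For rational data, all numbers computed have length polynomial in $n$ and the largest length of a value of $f$ or a component of $x$.*

With each $i\in I$ we keep an ordering $L_i$ such that $v^i=v(L_i)$. We also keep *labels* $h(a)$, which are positive integers or $\infty$ for $a\in E$, with $h(s)=0$. They satisfy two conditions.

(H1) If $b$ precedes $a$ in some $L_i$, then $h(a)\le h(b)+1$.

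(H2) The finite labels in use are consecutive integers.

At first there is one ordering, which begins with $s$, and $h(a)=1$ for all $a\in E$. An element of $E$ is *live* if its label is finite. Let $D$ be the set of the remaining elements of $E$. By (H1), $D$ is an initial segment of every $L_i$ and precedes $s$. Hence $D$ is tight for every $v^i$, and

$$y(D)=f(D).\tag{3.1}$$

A live element is *late* in an ordering if some element with a smaller label precedes it. If a live element $a$ is late in no $L_i$, we may *relabel* it, as follows. Let $k=h(a)$, and raise $h(a)$ to $k+1$. If no element now has label $k$, change all labels greater than $k$ to $\infty$.

**Lemma 3.2.** *Relabelling $a$ preserves* (H1) *and* (H2), *and makes no element other than $a$ newly late in any ordering. There are at most $n^2$ relabellings.*

**Proof.** Every predecessor of $a$ has label at least $k$, so raising $h(a)$ preserves (H1). If label $k$ disappears, then by (H1) every predecessor of an element with label above $k$ also has label above $k$. So the change to $\infty$ preserves (H1), and it restores (H2).

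Any other element that stays live keeps its label, and no label decreases. Such an element cannot become late. Finally, (H2) bounds the finite labels by $n$, so each element is relabelled at most $n$ times. ∎

Suppose that $c$ is late in an ordering $L$ satisfying (H1). Let $b$ be the *first* element of $L$ with $h(b)<h(c)$. Let $L^c$ be obtained from $L$ by moving $c$ to the position just before $b$. We say that $c$ *passes* $b$ and all the elements between $b$ and $c$.

**Lemma 3.3.** *If $c$ passes $u$, then either $h(u)<h(c)$, or $h(u)=h(c)$ and $u$ is late in $L$. The ordering $L^c$ satisfies* (H1). *Its late elements are those of $L$, except for $c$.*

**Proof.** Either $u=b$ or $b$ precedes $u$, so $h(u)\le h(b)+1\le h(c)$. If $h(u)=h(c)$, then $b$ shows that $u$ is late.

The only newly ordered pairs have $c$ before an element $u$ with $h(u)\le h(c)$. They satisfy (H1), and do not affect the lateness of $u$. By the choice of $b$, the element $c$ is not late in $L^c$. ∎

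Assume now that no relabelling is possible, so that every live element is late somewhere. Let $\ell(i)$ be the number of late elements of $L_i$. Arrange $I$ in a *priority list* by decreasing $\ell(i)$, breaking ties in favour of the index inserted earlier.

For each live $c$, let $p(c)$ be the first index in this list whose ordering has $c$ late. We call $L_{p(c)}$ the *parent* for $c$, and $(L_{p(c)})^c$ the *child* for $c$. Let $F$ be the digraph having an edge $(c,u)$ whenever $c$ passes $u$ in going from its parent to its child. By Lemma 3.3, each such $u$ is live or equals $s$.

**Lemma 3.4.** *The digraph $F$ is acyclic.*

**Proof.** Associate with each live $c$ a triple: its label, the position of $p(c)$ in the priority list, and the position of $c$ in $L_{p(c)}$. We show that this triple decreases lexicographically along every edge $(c,u)$ with $u\ne s$.

This is clear if $h(u)<h(c)$. Otherwise the labels are equal and $u$ is late in $L_{p(c)}$, by Lemma 3.3. Thus $p(u)$ comes no later than $p(c)$ in the list. If $p(u)=p(c)$, then $u$ precedes $c$ in that ordering. Since no edge leaves $s$, the result follows. ∎

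Move $c$ from its parent to its child one position at a time. Lemma 2.1 gives numbers $\varepsilon(c,u)\ge0$ such that the extreme point changes in total by

$$\sum\bigl(\varepsilon(c,u)(\{c\}-\{u\}):(c,u)\in F\bigr).\tag{3.2}$$

They can be found with $O(n)$ oracle calls. Put $\varepsilon(c)=\sum_u\varepsilon(c,u)$.

Let $a$ be a live element with $y_a<x_a$. We define a *step for $a$*.

If $\varepsilon(c)=0$ for some live $c$, choose one such $c$ and give all the weight of its parent to its child. This only changes the ordering that represents an extreme point.

Otherwise the step is a *grand augmentation*. By Lemma 3.4, the equations

$$\mu(u)\varepsilon(u)-\sum\bigl(\mu(c)\varepsilon(c,u):(c,u)\in F\bigr)=\begin{cases}1,&u=a,\\0,&u\text{ live},\ u\ne a,\end{cases}\tag{3.3}$$

can be solved by substitution in $O(n^2)$ operations. The solution has $\mu\ge0$ and $\mu(a)>0$. Let $\theta>0$ be the largest number such that

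$$\theta\le x_a-y_a,\qquad \theta\sum\bigl(\mu(c):p(c)=i\bigr)\le\lambda_i\quad\text{for all }i\in I.\tag{3.4}$$

For every live $c$, transfer weight $\theta\mu(c)$ from its parent to its child. By (3.2) and (3.3), this adds $\theta\{a\}$ to $y$.

In either kind of step we first insert the children that receive positive weight, and then delete the indices of weight zero. If a child is still present from an earlier step, we just increase its weight.

No current child is also a parent. Indeed, an element late in a child is late in the corresponding parent, which has more late elements and so comes earlier in the priority list. Consequently, *every step either makes $y_a=x_a$ or deletes a parent.*

The next lemma shows that a grand augmentation stays within the method of Section 2.

**Lemma 3.5.** *A grand augmentation can be carried out by splittings, mergings, and at most $n(n+1)/2$ augmentations of amount* (2.3). *At most $2n$ additional indices are needed at any time.*

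**Proof.** For each $c$ with $\mu(c)>0$, split from its parent a *packet* of weight $\theta\mu(c)$. This is possible by (3.4). Different packets will always have different indices.

Put $\psi(c,u)=\theta\mu(c)\varepsilon(c,u)$. By (3.3), $\psi$ is a flow from $a$ to $s$ in $F$, of value $\theta$. We shall reduce it to zero one path at a time.

Consider an element $c$ with positive outflow. Among the edges $(c,u)$ with $\psi(c,u)>0$, call *current* the one whose head is passed first. Let $v$ and $v'$ be the extreme points just before and just after $c$ passes this $u$. We maintain the following conditions.

(i) The packet of $c$ has weight $\psi(c,u)/\varepsilon(c,u)$ on $v$, and the rest of its weight on $v'$.

(ii) The edges from $c$ to the elements passed after $u$ still carry their initial flow.

(iii) If an element has a packet but no remaining outflow, then the whole packet is on the extreme point of its child.

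These conditions hold initially, because an interchange with $\varepsilon(c,u)=0$ does not change the extreme point.

Suppose that $\psi$ has positive value. Start at $a$ and follow current edges. By conservation of flow and Lemma 3.4, we obtain a simple dipath to $s$. By (i) and Lemma 2.1, each of its edges $(c,u)$ is offered, with length $\varepsilon(c,u)$, by a point of positive weight in the packet of $c$. The value of $\psi$ is at most $x_a-y_a$, so $(r,a)$ is also an edge of $G$.

The indices used on this path are distinct, so $k(j)=1$ for all $j$. By (i), the amount (2.3) is exactly the least value $\delta$ of $\psi$ on the path. Perform the augmentation, merge equal points within each packet, and subtract $\delta$ from $\psi$ along the path.

If the flow on a current edge remains positive, then (i) still holds for it. If the flow becomes zero, the whole packet is on $v'$, and (ii) gives (i) for the next current edge, or (iii) if there is none.

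Each augmentation removes an edge from the support of $\psi$, and $F$ has at most $n(n+1)/2$ edges. When the value reaches zero, $\psi$ vanishes, since $F$ is acyclic. By (iii), the grand augmentation is then complete. ∎

We can now state the algorithm. Number the elements $1,\ldots,n$. For $a=1,\ldots,n$ in turn, repeat the following instructions.

1. Relabel as long as possible.
2. If $a\in D$ or $y_a=x_a$, go on to the next $a$.
3. Perform a step for $a$. If now $|I|>4n$, perform any reduction.

At the end, return $y$ and $A=D$. A step inserts at most $n$ indices. So $|I|\le5n$ if we ignore the intermediate states of Lemma 3.5, and $|I|\le6n$ if we include them.

**Lemma 3.6.** *The number of pairs consisting of a live element $c$ and an occasion on which its parent is deleted is $O(n^4)$.*

**Proof.** Suppose that $c$ is late in at least one ordering. Let $m(c)$ be the largest $\ell(i)$ among the orderings in which $c$ is late, and let $\nu(c)$ be the number of these orderings that attain it. Put

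$$\varphi(c)=5n\,m(c)+\nu(c).$$

For all other elements put $\varphi(c)=0$. Since $1\le\nu(c)\le5n$, comparing values of $\varphi(c)$ is the same as comparing the pairs $(m(c),\nu(c))$ lexicographically.

Inserting a child changes no $\varphi(c)$. For if $c$ is late in that child, then by Lemma 3.3 it is late in the corresponding parent, which has one more late element.

Deleting an index, in a step or in a reduction, increases no $\varphi(c)$. Deleting $p(c)$ decreases $\varphi(c)$ by at least one.

Consider the relabelling of an element $a$. Afterwards $\varphi(a)\le5n(n+1)$. By Lemma 3.2, each $\ell(i)$ increases by at most one, and no $c\ne a$ becomes late in an additional ordering. So $m(c)$ increases by at most one, and $\varphi(c)$ by less than $10n$. Altogether $\sum_c\varphi(c)$ increases by at most $15n^2$.

This sum is nonnegative and starts at $O(n^3)$. As there are at most $n^2$ relabellings, its total decrease is $O(n^4)$. ∎

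**Proof of Theorem 3.1.** At most $n$ steps make $y_a=x_a$, and every other step deletes a parent. By Lemma 3.6 the algorithm stops after $O(n^4)$ steps.

The set $D$ never shrinks, and a step for $a$ changes no other component of $y$. Therefore, at the end, $y_a=x_a$ for all $a\notin D$. With (3.1) this gives $y(E)=f(D)+x(E\setminus D)$. Part (a) now follows from Lemma 3.5.

For (b), store with each live element its child, the child's extreme point, and the numbers $\varepsilon(c,u)$. Inserting a child never changes any $p(c)$. So the stored data for $c$ need to be recomputed only after a relabelling or the deletion of its parent. By Lemmas 3.2 and 3.6, the total number $K$ of children computed is $O(n^4)$. They require $O(n^5)$ oracle calls. The other work in a step or a relabelling, apart from reductions, is $O(n^2)$.

Let $R$ be the number of reductions. Each is preceded by at least $3n$ insertions since the previous one, or since the start. A stored child is not a parent, so only a reduction can delete it while it is stored. Each reduction thus causes at most $n$ stored children to be inserted again. Hence $3nR\le K+nR$, and $R=O(n^3)$. The reductions take $O(n^6)$ operations in all.

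For (c), each component of an extreme point and each $\varepsilon(c,u)$ is a signed sum of at most four values of $f$. The vector $\mu$, and the affine dependencies used in a reduction, are obtained by solving linear systems of order $O(n)$ in these numbers. Their lengths have a polynomial bound that does not involve $\lambda$.

Once the binding constraint is known, a step or the elimination of a point applies an affine map to $\lambda$. (Here we use the fact that $x_a-y_a$ is affine in $\lambda$.) The coefficients of this map again have a polynomial bound on their length, independent of $\lambda$. A composition of polynomially many such maps has coefficients of polynomial length. Finally, the amounts in Lemma 3.5 arise by subtractions from the initial flow values, so they too have polynomial length. ∎

## 4. Three rules that fail

In this section the method is run as in [4]. Equal extreme points are merged, there is no splitting, and each augmentation may be followed by an arbitrary reduction. We consider three rules for choosing the path.

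The *greedy rule* of [4] maximizes the *score*

$$\min\Bigl(x_{a_1}-y_{a_1},\ \min\bigl(\lambda_{i(j)}\varepsilon_j/n:1\le j\le m\bigr)\Bigr).$$

It stops when the best score is below $1/(Mn(n+1)^2)$. The *largest amount rule* maximizes (2.3). The *shortest path rule* takes a dipath with the fewest edges, and among these the lexicographically first for a fixed numbering of $E$. All remaining ties may be broken arbitrarily.

**Theorem 4.1.** *Let $N$ be a positive multiple of $256$. There are integer-valued submodular functions $g_1,g_2$ on a numbered set of five elements, with absolute values at most $61N$, such that the following hold for the instances* (2.1), *starting from $y=0$.*

(a) *For $g_1$, the greedy rule and the largest amount rule each perform at least $N/256$ augmentations.*

(b) *For $g_2$, the shortest path rule performs infinitely many augmentations, and $y(E)$ does not converge to its maximum.*

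**Proof.** Put $W=N$ for $g_1$, and $W=N/2$ for $g_2$. Number the elements in the order $d,b,c,a,z$. Let $H$ be the graph on these elements with the following weighted edges.

| edge | $az$ | $cz$ | $bz$ | $dz$ | $ac$ | $bd$ | $ab$ | $cd$ | $bc$ |
|---|---|---|---|---|---|---|---|---|---|
| weight | $4N$ | $8N$ | $12N$ | $32N$ | $N$ | $N$ | $W$ | $W$ | $1$ |

Let $f(A)$ be the total weight of the edges meeting $A$, and put

$$x_a=6N,\quad x_b=\tfrac{25}{2}N+W+33,\quad x_c=9N+\tfrac12W,\quad x_d=\tfrac12(33N+W),\quad x_z=0.$$

Take $g(A)=f(A)-x(A)$. Since $f(E\setminus\{j\})=f(E)$ for all $j$, formula (2.1) returns this $f$ and $x$. Both $f(E)$ and $x(E)$ are at most $61N$, so $|g|\le61N$.

We describe an extreme point by the *list* of elements preceding $s$. Each edge of $H$ gives its weight to its first listed end, if it has one. A set of listed elements is tight exactly when it contains every earlier neighbour of each of its members. So the poset on the listed elements is generated by the edges of $H$, with the earlier end below the later one. The length of a covering pair is the weight of its edge, and moving to the adjacent point reverses that edge alone.

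An unlisted element $u\ne z$ lies outside the closure, because of the edge $uz$. Using $(u,s)$ appends $u$ to the list. No edge of $G$ ever enters $z$, because $x_z=0$ and an unlisted $z$ is covered by nothing. Thus $z$ is never listed.

*The first eight augmentations.* These are the same for all three rules, up to order. Every edge of $G$ within $\{a,b,c,d\}$ has length at most $N$. The length of $(u,s)$ is at least the weight of $uz$, and exceeds it by less than $3N$.

So the first path is $r,d,s$. Its amount is $x_d=f(\{d\})/2$, and it leaves weight $1/2$ on the empty list and weight $1/2$ on $(d)$. The next six augmentations append $b$ to both lists, then $c$ to both, and then $a$ to both. Each moves the full weight $1/2$. We reach the lists $(b,c,a)$ and $(d,b,c,a)$, with

$$y_a=4N,\qquad y_b=x_b-32,\qquad y_c=x_c,\qquad y_d=x_d.$$

The only dipaths are now $r,b,d,s$ and $r,a,c,b,d,s$. The second uses the edge $(c,b)$ of length $1$, which we call the *bridge*. Every rule chooses the first path, with amount $32$. From now on $(r,a)$ is the only edge leaving $r$.

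*An invariant.* As long as the bridge has not been used, every list contains $a,b,c$ and has $b$ before $c$. Such an extreme point is determined by the positions of $a$ and $d$ relative to $b$ and $c$. There are three possibilities for $a$, and four for $d$, which may be unlisted.

Let $p_{uw}$ be the total weight of the points having $u$ before $w$, where an unlisted $d$ counts as last. Put $t=y_a-4N$. Computing $y_a$, and using $y_b=x_b$ and $y_c=x_c$, we obtain

$$t=Np_{ac}+Wp_{ab},\qquad N(p_{bd}-\tfrac12)=Wp_{ab}+32,\qquad W(p_{cd}-\tfrac12)=Np_{ac}.\tag{4.1}$$

A point offers $(a,b)$ exactly when $a$ lies between $b$ and $c$. It offers $(c,d)$ exactly when $d$ lies between them. Both edges have length $W$. Let $\sigma$ be the weight offering $(a,b)$ plus the weight offering $(c,d)$. By (4.1),

$$\sigma=(p_{ac}-p_{ab})+(p_{bd}-p_{cd})=\frac{t+32}{N}-\frac tW.\tag{4.2}$$

Thus $\sigma$ depends only on $y$, and no reduction can change it.

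The only possible dipaths are

$$r,a,b,d,s;\qquad r,a,c,d,s;\qquad r,a,c,b,d,s.$$

The first two have amount at most $W\sigma$. The third uses the bridge, so its amount is at most $1$ and its score is at most $1/5$.

Suppose that $t\le N/8$. By (4.1), $p_{ac}\le1/8$ and $p_{bd}\le\frac12+(t+32)/N\le3/4$. A listed $d$ receives at least $32N$, while $y_d\le17N$, so $d$ is unlisted in points of total weight at least $15/32$. It follows that each of $(a,c)$, $(b,d)$, $(d,s)$ is offered by points of total weight at least $1/4$. At most four points offer any one of these edges. So each is offered by some point with $\lambda\varepsilon\ge N/16\ge16$.

Also, $\sigma$ is a sum of at most seven coefficients. Hence, if $\sigma>0$, one of the first two paths can be chosen so that

$$\lambda_{i(j)}\varepsilon_j\ge\min(16,\ W\sigma/7)\quad\text{for every }j.\tag{4.3}$$

*Part* (a). Here (4.2) gives $W\sigma=32$. While $t\le N/8$, the path in (4.3) has score at least $32/35$ and amount at least $32/21$. So neither rule stops or uses the bridge. Each augmentation raises $t$ by at most $32$. At least $N/256$ of them are therefore needed.

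*Part* (b). Here (4.2) gives $W\sigma=(32-t)/2$. If $t<32$, then one of the two shorter paths exists, and the rule chooses such a path. Its amount is at most $(32-t)/2$, so afterwards we still have $t<32$. Thus the run is infinite, and $t$ never reaches $32$.

It remains to show that $t=N/4$ is feasible. Every fractional assignment of edge weights to their ends gives a vector of $P(f)$. After the eighth augmentation, (4.1) gives $p_{ac}=0$ and $p_{cd}=1/2$. So $c$ holds all of $ac$, and $d$ holds $N/4$ units of $cd$. Moreover, at least $15N$ units of $dz$ are unassigned. Move $N/4$ units of $ac$ from $c$ to $a$, move $N/4$ units of $cd$ from $d$ to $c$, and assign $N/4$ more units of $dz$ to $d$. The resulting vector lies in $P(f)$, is at most $x$, and has $t=N/4\ge64$. ∎

## 5. Remarks

**5.1. The size of augmentations.** The last paragraph of the proof applies to $g_1$ as well. So, for that function, the greedy method passes through states in which the gap in (2.2) is at least $N/8$, while no augmentation has amount greater than $32$. The fraction of the gap that can be closed therefore has no positive lower bound depending only on $n$. This confirms the doubt expressed in [4, Section 4.1]. Theorem 4.1 concerns the augmentations (2.3). It does not apply to the modified step used in [2] to prove finiteness.

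**5.2. Computing $y$ and $(I,\lambda)$.** In [4, Sections 4.2 and 4.3], an integral maximizing $y$ requires up to $2n$ runs of the algorithm, and its expression as a convex combination is not obtained. The algorithm of Section 3 gives both in one run. After element $j$ has been treated, $y$ is supported on $E_j=\{1,\ldots,j\}$, and

$$y(E_j)=f(D)+x(E_j\setminus D).$$

These components never change again. Hence the final $y$ maximizes every $y(E_j)$ subject to $y\in P(f)$ and $y\le x$, and it is integral when $f$ and $x$ are. One last reduction expresses it by at most $n+1$ extreme points.

**5.3. The use of splitting.** Splitting serves only to control the amounts. If equal points are always merged, the transfers in Lemma 3.5 still keep all coefficients nonnegative, but their amounts need not be given by (2.3). We do not know whether a polynomial rule exists when both (2.3) and the merging of equal points are compulsory.
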